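\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Lotteries Remove the Curse of Dimensionality\\ from Online Principal-Agent Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal repeatedly offers a menu of lotteries to a discounting agent whose type, action and rewards she never observes. Without structural assumptions on the agent, known algorithms for learning a contract, a Stackelberg commitment or a signaling scheme pay a price exponential in the size of the game. So does the algorithm of Wu, Zhong and Yang for the generalized principal-agent model with reported types. We show that this price disappears once the agent may choose among lotteries. For $K$ unknown types, $n$ hidden actions and decisions of dimension $d$, we give a polynomial-time algorithm with regret $O(\sqrt{KT})$ in contract design, $\tilde O(\sqrt{KndT})$ in Stackelberg games and persuasion, and $\tilde O(\sqrt{KdT})$ in the model of Wu, Zhong and Yang. These bounds hold up to an additive term that is polynomial in the size of the game, the agent's horizon and $\log T$, and does not depend on the type distribution. We prove matching lower bounds in every case except persuasion. Menus have at most $K$ options when $K\ge3$. For a single agent, two options suffice to find an $\eps$-optimal contract in $\poly(n,d,\log(1/\eps))$ rounds, with no regularity assumption. Lotteries with exponentially large support are necessary for our general result.
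\end{abstract}

\section{Introduction}

In a principal-agent problem, one party commits to a rule and the other responds in his own interest. Contract design, Stackelberg games and Bayesian persuasion all fit the generalized model of \cite{myerson,gan}, in which the agent reports a type and the principal answers each report with a lottery over her decisions. If the agent's rewards are known, a linear program gives an optimal mechanism. Otherwise the mechanism must be learned.

Wu, Zhong and Yang \cite{wzy} study this learning problem when the agent is forward-looking and the principal sees only his reports and her own rewards. For finitely many decisions they obtain regret $C\sqrt T\log^3T$. The constant $C$ depends on the instance and is exponential in the dimension. They suggest that such dependence is unavoidable, and they leave continuous decision spaces open. In those spaces, learning without reports is indeed exponentially hard \cite{peng,clue}. Three obstacles stand in the way of a polynomial bound.

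\begin{enumerate}
\item[(i)] \emph{Hidden actions in high dimension.} A valuable action may be a best response only on an exponentially small part of the decision space.
\item[(ii)] \emph{Anonymous and rare types.} Successive reports come from different unidentified types, and waiting for a rare type is expensive.
\item[(iii)] \emph{A narrow and strategic channel.} The agent sends one of only $K$ messages per round, and he chooses it with future mechanisms in mind.
\end{enumerate}
This leads to the following question.
\begin{center}
\emph{Do reported types make principal-agent problems learnable at polynomial cost, and at what rate?}
\end{center}

We show that they do. Not knowing the agent's rewards costs only an additive term polylogarithmic in $T$. What remains is the statistical cost of estimating the type distribution and the principal's own rewards.

The main idea concerns obstacle (i). Playing a decision tests the agent's utility at one point. Offering a lottery tests its \emph{integral}, even if the lottery is never executed. An undiscovered action raises this integral above the value predicted by the known actions. The excess may be exponentially small, but both the number of comparisons and the delay needed to detect it are logarithmic in its reciprocal. Halving the support of the lottery then leads to the missing action. For (ii) and (iii), three random product lotteries give each type an angle that serves as its address. We attach addressed questions to the mechanism in use, so that waiting for a type costs almost nothing until it arrives.

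The method needs an agent who evaluates large lotteries very precisely, as the rational agent of \cite{wzy} does. Theorem~\ref{thm:necessary} shows that every polynomial algorithm with small menus needs this.

\subsection{Related works}

From \cite{wzy} we take the online model, the description of preferences by angles, the sector test, and optimistic planning under pessimistic constraints. Delayed feedback also appears in \cite{golrezaei,haghtalab}. We use one angle per type in place of $d-2$, which removes the matching step of \cite{wzy}. Following a mixture component through slightly perturbed projections is an idea from \cite{kmv}. The linear program and the pooling argument in our planner follow \cite{gan,castiglioni}.

\medskip\noindent{\bf Learning with menus.}
Han, Albert and Xu \cite{han} showed that menus can speed up learning. Their polynomial bound for an unknown agent treats one fixed type, uses infinite menus, and assumes an oracle that supplies a decision inducing each action. Obstacle (i) is the problem of doing without that oracle. In one-dimensional pricing, Dai, Lin and Slivkins \cite{dai} attach interval queries to a posted price with negligible probability. Our probes use the same device.

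\medskip\noindent{\bf Online contract design.}
With $d$ outcomes, unboundedly many actions and no menus, the minimax regret is $\tilde\Theta(T^{d/(d+1)})$ \cite{ai}, sharpening \cite{zhu}. Zhu et al.\ \cite{zhu} ask what changes with few actions, and with menus. Polynomial bounds are known for a constant number of actions \cite{small} and under stochastic dominance with diminishing returns \cite{chen}. Corollary~\ref{cor:contract} needs neither condition.

\medskip\noindent{\bf Online information design.}
With unknown receiver utilities and no reports, exponential regret is necessary \cite{clue}. The efficient algorithms of \cite{bernasconi} use type reporting but know the utility of every type.

\medskip\noindent{\bf Online Stackelberg games.}
Learning to commit from best responses \cite{letchford} can take exponentially many rounds \cite{peng}. For several unknown types, Bollini et al.\ \cite{bollini} show that observing actions is not enough. If types are also observed, they obtain $\tilde O(\sqrt T)$ regret with exponential dependence on $d$. Adversarial sequences of known types are treated in \cite{balcan}. Our principal can offer menus, but she observes neither types nor actions.

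\subsection{Notation}

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-one vector, and $\osc g=\max g-\min g$. A \emph{lottery} is a probability distribution over decisions, and a decision is identified with its point mass. For a function $g$ and a lottery $\mu$ we put $g(\mu)=\int g\,d\mu$. Constants in $O(\cdot)$ are absolute. Running time counts operations on real numbers, random draws, and calls to solve linear programs of polynomial size.

\subsection{Roadmap}

Section~\ref{sec:model} defines the problem. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:est} describes its estimation routine. Section~\ref{sec:lower} states the lower bounds. All proofs are in the appendices.

\section{Problem formulation}\label{sec:model}

\subsection{Generalized principal-agent model}

The agent has a private type $\theta\in\Theta$, where $|\Theta|\le K$. The principal announces a \emph{menu} of lotteries over a decision space $\cX$. The agent chooses one option, and this choice is his report. A decision $x$ is drawn from it. The agent sees $x$ and takes a hidden action $a$. His mean reward is $V(\theta,x,a)$ and hers is $U(\theta,x,a)$. Put $V_\theta(x)=\max_aV(\theta,x,a)$. We treat four models with $d\ge2$. In the last three, each type has at most $n$ actions.

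\begin{enumerate}
\item[(F)] \emph{Finite decisions} \cite{wzy}. Here $|\cX|=d$, and all rewards lie in $[0,1]$. The number of actions plays no role, and we set $n=1$ in all bounds.
\item[(S)] \emph{Stackelberg games.} Here $\cX$ is the simplex in $\mathbb R^d$. After the agent acts, the principal draws and observes $i\sim x$. Rewards lie in $[0,1]$, with means $v_{\theta,a,i}$ and $u_{\theta,a,i}$. Thus $V=\langle v_{\theta,a},x\rangle$ and $U=\langle u_{\theta,a},x\rangle$.
\item[(P)] \emph{Persuasion.} This is (S) with $i$ a state and $x$ a posterior. Every option must have mean equal to a known prior $x^\circ$. Adding $1-\max_bv_{\theta,b,i}$ to each $v_{\theta,a,i}$ changes no choice of the agent, so we normalize $V_\theta(e_i)=1$.
\item[(C)] \emph{Contracts.} Here $\cX=[0,1]^d$. Action $a$ has cost $c_{\theta,a}\in[0,1]$ and a distribution $p_{\theta,a}$ over $d$ outcomes, whose values $r\in[0,1]^d$ are known. Thus $V=\langle p_{\theta,a},x\rangle-c_{\theta,a}$ and $U=\langle p_{\theta,a},r-x\rangle$.
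\end{enumerate}
Outside (P), let $x^\circ$ be any fixed decision. Every $V(\theta,\cdot,a)$ has oscillation at most one, and outside (F) it is affine and $1$-Lipschitz in $\ell_1$. Define
\[
q=d\ \text{ in (F)},\qquad q=nd\ \text{ in (S) and (P)},\qquad q=1\ \text{ in (C)}.
\]

\begin{assumption}\label{ass}
For some $\Delta\in(0,1/2]$ the following hold.
\begin{enumerate}
\item[(a)] $\osc V_\theta\ge\Delta$ for all $\theta$. For $\theta\ne\theta'$ there are $x_0,x_1,x_2\in\cX$ such that the matrix with rows $(1,V_\theta(x_j),V_{\theta'}(x_j))$ has determinant at least $\Delta$ in absolute value.
\item[(b)] In (F), the best action at each $(\theta,x)$ beats all others by $\Delta$. In the other models, each action either beats all others by $\Delta$ at some decision, or is at least $\Delta$ below $V_\theta$ everywhere. We call actions of the first kind \emph{inducible}.
\item[(c)] In (P), every entry of $x^\circ$ is at least $\Delta$.
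\end{enumerate}
\end{assumption}

Only $\log(1/\Delta)$ enters our bounds. Part (a) holds for some $\Delta$ exactly when no $V_\theta$ is constant or an affine function of another. In (F), the assumption follows from those of \cite{wzy}, who also exclude constant, equal and opposite normalized reward vectors.

\subsection{The online setting and strategic regret}

The game is repeated for $T\ge2$ rounds, with types drawn independently from an unknown distribution $f$. The principal knows neither $V$ nor $U$. She observes the report, her own draws and her realized reward $u_t$. The agent knows her algorithm. At each of his choices he maximizes his expected remaining reward, discounted by $\gamma\in[0,1)$. Let $H\ge1/(1-\gamma)$.

Let $u_*$ be the supremum of the principal's one-round expected reward over menus of any size, against a myopic agent who breaks ties in her favor. It is at least the value of the best single contract, commitment or signaling scheme. We define
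\[
\Reg(T)=Tu_*-\E\sum_{t\le T}u_t .
\]
The actual agent may break ties arbitrarily. Our menus have at most $K$ options if $K\ge3$, as in \cite{wzy}, and at most $K+1$ options if $K\le2$. Lotteries are announced as sampling procedures.

\section{Algorithm pipeline and regret upper bound}\label{sec:alg}

The algorithm keeps a list $S$ of types whose rewards it has learned. A \emph{planner} designs options for the listed types, and an \emph{estimator} uses the spare messages to learn the others. Let $L=\log(KndHT/\Delta)$. The parameters, in order of dependence, are
\begin{gather*}
\delta=\frac1{K^2T},\quad \eps=\frac\Delta{16},\quad B=d\Big\lceil\log_2\frac d\eps\Big\rceil,\quad \rho=\frac\Delta8\Big(\frac\delta{6B}\Big)^{3B},\quad \kappa=\frac{\Delta^4}{16nK^2T},\quad \xi=\frac{2^{-B}\kappa}{8B},\\
h=\frac{2^{-B}\eps\rho}{16},\quad h'=\frac{h\delta}{dn^3},\quad \xi_0=\frac{\xi h'}{4d},\quad \zeta=\frac{\xi_0\rho^3}{576},\quad J=\Big\lceil\log_2\frac{32\pi}{\rho\zeta}\Big\rceil,\quad \omega=\frac{2\pi}{2^J},\\
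\sigma=\frac{\rho\delta\omega}2,\quad \eta=\frac{\rho\kappa}{16T^2},\quad \bar\eta=\frac{\eta\Delta}2,\quad \tau=\frac{\bar\eta\sigma^2}8,\quad \ell=\Big\lceil H\log\frac{2H}\tau\Big\rceil .
\end{gather*}
Thus $B=O(dL)$, every tolerance is at least $e^{-O(dL^2)}$, $J=O(dL^2)$ and $\ell=O(HdL^2)$.

\subsection{Delaying the feedback}

The menu of round $t$ depends only on the principal's coins and on \emph{delayed data}, meaning data from rounds up to $t-\ell-1$. The following is a version of \cite[Lemma 3.1]{wzy}.

\begin{lemma}\label{lem:delay}
In every round, the agent's option and his action are each within $\tau$ of myopically optimal.
\end{lemma}

\subsection{Pessimistic plans}

For a scale $s_\theta>0$, write
\[
w_{\theta,a}=\big(V(\theta,\cdot,a)-V_\theta(x^\circ)\big)/s_\theta,\qquad W_\theta=\max_aw_{\theta,a}.
\]
The list is \emph{accurate} if its entries belong to distinct types and each has the following form for some $s_\theta\in[\rho/2,1]$. In (F), the entry is a function $\hat W_\theta$ uniformly within $\xi$ of $W_\theta$. Otherwise it has, for each inducible $a$, one affine function $\hat w_{\theta,a}$ uniformly within $\xi$ of $w_{\theta,a}$, and we put $\hat W_\theta=\max_a\hat w_{\theta,a}$. The principal does not need the true names of types or actions.

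A \emph{plan} assigns an option $\mu_\theta$ to each $\theta\in S$. Outside (F), $\mu_\theta$ has one atom $x_{\theta,a}$ of weight $\lambda_{\theta,a}\ge0$ for each inducible $a$. The plan is \emph{feasible} if
\begin{equation}\label{eq:feas}
\hat W_\theta(\mu_\theta)\ge\hat W_\theta(\mu_{\theta'})+\kappa\quad(\theta'\ne\theta),\qquad
\hat w_{\theta,a}(x_{\theta,a})\ge\hat w_{\theta,b}(x_{\theta,a})+\kappa\quad(b\ne a,\ \lambda_{\theta,a}>0).
\end{equation}
The second family is absent in (F). Elsewhere it is linear in $(\lambda_{\theta,a},\lambda_{\theta,a}x_{\theta,a})$ and makes $\hat W_\theta(\mu_\theta)$ linear, while $\hat W_\theta(\mu_{\theta'})$ is a sum of maxima of linear functions. So feasible plans are described by a linear program of polynomial size. When $S$ is empty, the plan is the single option $x^\circ$.

An option is \emph{built on} $\mu_\theta$ if it has the form $(1-\eta)\mu_\theta+\eta\nu$. A round is \emph{attributed} to $\theta$ if the chosen option is built on $\mu_\theta$.

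\begin{lemma}\label{lem:plan}
Suppose the list is accurate.
\begin{enumerate}
\item[(i)] Let a menu consist of options built on a feasible plan, at least one on each $\mu_\theta$. Then a listed type $\theta$ chooses an option built on $\mu_\theta$. He answers $x_{\theta,a}$ with $a$, and in (F) he plays his best action.
\item[(ii)] There is a plan $\mu^\circ$ for all of $\Theta$, independent of the list, whose restriction to $S$ is feasible and whose value is at least $u_*-5/T$.
\end{enumerate}
\end{lemma}

\subsection{The cost of estimating the agent's rewards}

The next theorem is the core of the paper.

\begin{theorem}\label{thm:est}
Let Assumption~\ref{ass} hold. Fix any sequence of types and any rule that chooses feasible plans from delayed data. With probability $1-O(1/T)$, the estimator of Section~\ref{sec:est} keeps the list accurate, and the arriving type is unlisted in at most
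\[
M=O(K^3nd^3HL^5)
\]
rounds.
\end{theorem}

\subsection{Optimistic planning and the main result}

The planner uses an optimistic value $\bar U_t(\theta,\mu_\theta)$ that is linear in the variables of the plan.

In (F), (S) and (P), rewards are recorded in \emph{cells}. These are pairs $(\theta,x)$ in (F) and triples $(\theta,a,i)$ otherwise, where $\theta$ is the attributed type and $a$ labels the atom drawn. There are at most $Kq$ cells. Nothing is recorded if the component of weight $\eta$ is executed. A cell with $N$ delayed records of average $\hat u$ has index $\min\{1,\hat u+b(N)\}$, where
\[
b(N)=\sqrt{\log(2KqT^2)/N}+M/N .
\]
An empty cell has index $1$. We let $\bar U_t(\theta,\mu_\theta)$ be the expected index under $\mu_\theta$.

In (C), the agent's rewards determine the principal's, and we put
\[
\bar U_t(\theta,\mu_\theta)=8\xi+\sum_a\lambda_{\theta,a}\,\frac{\hat w_{\theta,a}(r)-\hat w_{\theta,a}(x_{\theta,a})}{\hat w_{\theta,a}(\mathbf 1)-\hat w_{\theta,a}(0)} .
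\]

\medskip\noindent{\bf Algorithm 1.} In each round $t$:
\begin{enumerate}
\item Update the estimator and $\bar U_t$ from the delayed data. Let $\hat f_t(\theta)$ be the fraction of rounds up to $t-\ell-1$ attributed to $\theta$, or zero if there are no such rounds.
\item Choose a feasible plan $\mu^t$ maximizing $\sum_{\theta\in S}\hat f_t(\theta)\bar U_t(\theta,\mu_\theta)$.
\item Attach a probe as in Section~\ref{sec:schedule} and announce the resulting menu.
\end{enumerate}
If a step becomes undefined, which happens only after an estimation error, offer $x^\circ$ from then on.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm 1 takes time $\poly(K,n,d,L)$ per round. For every $f$,
\[
\Reg(T)=O\big(\sqrt{KqT\log T}+K^4n^2d^4HL^6\big).
\]
In (C) the first term is $O(\sqrt{KT})$.
\end{theorem}

A different planner removes the need for independent types.

\begin{theorem}\label{thm:adv}
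Let Assumption~\ref{ass} hold. Let the types be an arbitrary fixed sequence, and define $u_*$ by their empirical distribution. If step 2 is replaced by projected gradient ascent, then
\[
\Reg(T)=O\big(dL\sqrt{KnHT}+K^4n^2d^4HL^6\big).
\]
\end{theorem}

For the classical hidden-action problem, Assumption~\ref{ass} can be dropped.

\begin{corollary}\label{cor:contract}
Consider any instance of (C) with one type. With probability $1-O(1/T)$, after $O(nd^3H\log^5(ndHT))$ rounds of two-option menus, the principal can compute in polynomial time a deterministic contract that earns at least $u_*-6/T$. Her regret is $O(nd^3H\log^5(ndHT))$.
\end{corollary}

\begin{remark}\rm
The principal need not know $\gamma$ or $\Delta$. She can run Algorithm 1 with both $H$ and $\log(1/\Delta)$ set to $T^{1/16}$. If these guesses are valid, the additive term is $\poly(K,n,d)\,T^{7/16}\le\sqrt T+\poly(K,n,d)$. If not, $T$ is polynomially bounded in the true values. In both cases the regret is $O(\sqrt{KqT\log T})+\poly(K,n,d,\frac1{1-\gamma},\log\frac1\Delta)$. Restarting with doubled horizons handles unknown $T$.
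\end{remark}

Theorem~\ref{thm:est} is proved in Appendix~\ref{app:est}. The other results of this section are proved in Appendix~\ref{app:regret}.

\section{Estimating the agent's rewards}\label{sec:est}

\subsection{Comparisons and probes}

A \emph{comparison} is a pair of lotteries $z=(z^+,z^-)$. Its value for type $\theta$ is $z(\theta)=V_\theta(z^+)-V_\theta(z^-)\in[-1,1]$. We may swap sides and take mixtures, including with $(x^\circ,x^\circ)$. Hence a linear combination of comparisons is a comparison whenever its coefficients have absolute sum at most one.

In (P), not every lottery is a valid option, so we dilute it. Outside (P), put $\nu^\sharp=\Delta\nu+(1-\Delta)x^\circ$. In (P), draw $x\sim\nu$ independently of the state $i$. With probability $\Delta x_i/x_i^\circ$ send the signal $x$, whose posterior is $x$, and otherwise reveal $i$. Let $\nu^\sharp$ be the law of the posterior. In every model, $\nu^\sharp$ is a valid option, $\nu^\sharp\ge\Delta\nu$, and $V_\theta(\nu^\sharp)-\Delta V_\theta(\nu)$ does not depend on $\nu$.

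A \emph{probe} is a pair of comparisons $(z_1,z_2)$. It is \emph{single} if $z_1=z_2$. Put
\[
\nu_0=\tfrac12(z_1^++z_2^+),\quad \nu_1=\tfrac12(z_1^-+z_2^+),\quad \nu_2=\tfrac12(z_1^++z_2^-),\quad [\mu;\nu]=(1-\eta)\mu+\eta\nu^\sharp .
\]
To attach the probe to a \emph{host} $\mu_k$ in the plan, we offer the regular options $[\mu_\theta;\nu_1]$, one for each option of the plan, together with the \emph{trigger} $[\mu_k;\nu_0]$ and the \emph{decoy} $[\mu_k;\nu_2]$. For a single probe the decoy duplicates a regular option and is omitted. The probe \emph{fires} if the agent chooses the trigger.

For the arriving type $\theta$, let $\Gamma_k=(1-\eta)(\max_jV_\theta(\mu_j)-V_\theta(\mu_k))$, which does not depend on the probe. The advantage of the trigger is
\begin{equation}\label{eq:adv}
\bar\eta z_1(\theta)-\Gamma_k\ \text{ over the best regular option},\qquad \bar\eta z_2(\theta)\ \text{ over the decoy}.
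\end{equation}
Lemma~\ref{lem:delay} therefore gives two rules.
\begin{enumerate}
\item[(R1)] The probe does not fire if $\min_jz_j(\theta)\le-\sigma^2/2$.
\item[(R2)] The probe fires if $\Gamma_k=0$ and $\min_jz_j(\theta)\ge\sigma^2/2$.
\end{enumerate}

\subsection{One angle for each type}

Fix a map $\chi:\{0,1\}^B\to\cX$, and call its image the \emph{net}. In (F), take any easily computed surjection. Otherwise, read the bits as $d$ binary fractions with $B/d$ digits each, and take the Euclidean projection onto $\cX$. Every decision is then within $\eps/\sqrt d$ of the net in $\ell_2$, and hence within $\eps$ in $\ell_1$.

For $b\in[0,1]^B$, let $\pi_b$ be the law of $\chi(Z)$, where the bits $Z_j$ are independent with means $b_j$. Draw $b^0,b^1,b^2$ uniformly and independently, and put $g_j=(\pi_{b^j},\pi_{b^0})$ for $j=1,2$. Define the modulus $m_\theta\le1$, the angle $\alpha_\theta$ and the comparisons $z_\beta$ by
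\[
\tfrac12\big(g_1(\theta),g_2(\theta)\big)=m_\theta(\cos\alpha_\theta,\sin\alpha_\theta),\qquad z_\beta=\tfrac12(g_2\cos\beta-g_1\sin\beta).
\]
Then $z_\beta(\theta)=m_\theta\sin(\alpha_\theta-\beta)$. Finally draw a uniform angle $\beta_0$, and call the points of $\beta_0+\omega\mathbb Z$ \emph{grid angles}.

\begin{lemma}\label{lem:angle}
With probability at least $1-4K^2\delta$, for all $\theta$, all $\theta'\ne\theta$ and all grid angles $\beta$,
\[
m_\theta\ge\rho,\qquad m_{\theta'}|\sin(\alpha_{\theta'}-\alpha_\theta)|\ge\rho,\qquad |z_\beta(\theta)|\ge\sigma .
\]
\end{lemma}

The \emph{address} of $\theta$ is the grid arc $[\beta,\beta+\omega]$ that contains $\alpha_\theta$. On the event of the lemma, addresses are distinct. The address also supplies a unit of measurement: the comparison $z^{\rm u}=z_{\beta-\pi/2}$ has value
\[
s_\theta:=z^{\rm u}(\theta)=m_\theta\cos(\alpha_\theta-\beta)\in[\rho/2,1].
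\]

\subsection{Interviewing one type}

An \emph{interview} of $\theta$ is a sequence of steps. Each step names two comparisons, at least one of which has value at least $\zeta$ for $\theta$. The answer is either one of the two, subject to its value exceeding $-\zeta$.

\begin{lemma}\label{lem:interview}
Given $z^{\rm u}$, there is a polynomial-time interview with $O(nd^2L^3)$ steps that achieves the following with probability at least $1-\delta$. In (F), it returns $W_\theta$ to within $\xi$. Otherwise it returns $n$ affine functions, each uniformly within $\xi$ of $w_{\theta,a}$ for an action $a$ that is optimal somewhere. The set $A$ of these actions satisfies
\begin{equation}\label{eq:cover}
V_\theta(x)-\max_{a\in A}V(\theta,x,a)\le3\eps\qquad\text{for all }x\in\cX .
\end{equation}
This does not use Assumption~\ref{ass}(b). Under that assumption, removing duplicates gives an accurate entry for the list.
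\end{lemma}

The interview measures how much the agent's utility exceeds that of the known actions, averaged over a subcube of the net. It fixes one bit at a time so as to keep this average large.

\subsection{Scheduling the probes}\label{sec:schedule}

The estimator keeps a \emph{pool} of probes for each host. In each round it draws a host uniformly, and then a probe uniformly from that host's pool. A firing takes effect $\ell+1$ rounds later. The $\ell$ rounds in between are \emph{idle}: they use the old pools, and their firings are ignored. All other rounds are \emph{live}. A type is listed when its interview ends. Once $|S|=K$, we offer only the options $[\mu_\theta;x^\circ]$.

\medskip\noindent{\bf The case $|S|\le K-2$.} All hosts share one pool, with two kinds of probes.
\begin{itemize}
\item An \emph{arc probe} for a grid arc $[\beta,\beta']$ is $(z_\beta,-z_{\beta'})$. This is the sector test of \cite{wzy}. We start with the two half circles at $\beta_0$. An arc that fires is replaced by its two halves. If its length is already $\omega$, it is removed and an interview opens at that address.
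\item For each open interview, with address $[\beta,\beta+\omega]$, and each comparison $z$ in its current step, the pool contains the \emph{addressed probe}
\begin{equation}\label{eq:address}
\big(\tfrac\rho8z+\tfrac12z_\beta,\ \ \tfrac\rho8z-\tfrac12z_\beta\big).
\end{equation}
If it fires, the step is answered by $z$.
\end{itemize}

\noindent{\bf The case $|S|=K-1$.} At most one type $\theta_*$ is unlisted, and we use only single probes. For a listed host $k$ and a grid angle $\beta$, the sign of $z_\beta(k)$ is known from the address of $k$.

If the address of $\theta_*$ is unknown, we discard the arcs and find it by bisection. This requires the sign of $z_\beta(\theta_*)$ for $J$ successive grid angles $\beta$. To find one sign, we give a host $k$ with address $[\beta_k,\beta_k+\omega]$ three probes:
\begin{itemize}
\item the \emph{disagreement probe}, which is whichever of $\pm z_\beta$ is negative for $k$;
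\item the two \emph{presence probes} $-\frac\sigma2z_{\beta_k}$ and $\frac\sigma2z_{\beta_k+\omega}$.
\end{itemize}
We stop when, at some host $k$, the disagreement probe fires or the presence probes have fired $N_0=\lceil3\log(KJ/\delta)\rceil$ times. In the first case we declare the sign opposite to that of $z_\beta(k)$, and in the second the same sign.

Once the address of $\theta_*$ is known, its interview proceeds as before. At host $k$ we keep only the comparison in \eqref{eq:address} whose term $\pm\frac12z_\beta$ is negative for $k$.

If $K=1$ there is no listed host. We then find each sign with the two single probes $\pm z_\beta$, and keep either comparison in \eqref{eq:address}.

\section{Lower bounds}\label{sec:lower}

The leading term of Theorem~\ref{thm:main} is optimal up to a constant in (C), and up to $\sqrt{\log T}$ in (F) and (S).

\begin{theorem}\label{thm:lower}
Consider (F) with $d\ge4$, or (S) with $d\ge6$, or (C) with $K$ even, $d\ge K/2+1$ and $n\ge2$. Let $T\ge Kq$. Every algorithm, with menus of any size, has regret $\Omega(\sqrt{KqT})$ against a myopic agent on some instance that satisfies Assumption~\ref{ass} with $\Delta=1/(3Kn^2)$.
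\end{theorem}

Menus alone do not remove the exponential cost. The next result extends the obstruction of \cite{peng}.

\begin{theorem}\label{thm:necessary}
Consider (S) with even $d\ge4$, $K=1$, $n=d+1$, $\Delta=d^{-2}$ and a myopic agent. Let $N=\binom d{d/2}$. In either case below, every algorithm has regret at least $T/2$ on some instance, even if it observes actions.
\begin{enumerate}
\item[(i)] The options of each menu are supported on at most $m$ decisions in total, and $mT\le N/2$.
\item[(ii)] Menus have at most $m$ arbitrary lotteries, the agent may choose any option within $\tau'$ of the best, and $(1+m/\tau')T\le N/2$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

A choice among a few lotteries makes contracts, Stackelberg commitments and signaling schemes learnable in polynomial time. For independent types, the agent's hidden rewards and his foresight affect only a lower-order term of the regret. Three questions remain.
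\begin{itemize}
\item[--] {\bf Sharper bounds.} We have not optimized the additive term. We have no matching lower bound for persuasion or for Theorem~\ref{thm:adv}.
\item[--] {\bf Infinitely many types.} Our addresses rely on types that recur. It is open here how many options a continuous population requires.
\item[--] {\bf Imprecise agents.} In view of Theorem~\ref{thm:necessary}(ii), which classes of games remain learnable when the agent notices only inverse-polynomial differences?
\end{itemize}

\appendix

\section{Proofs for the regret upper bound}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:delay}}

Consider a choice in round $t$ that loses more than $\tau$ in that round, followed by any continuation. Compare it with playing myopically from this point on. Given the principal's coins and the data before round $t$, the menus of rounds $t+1,\dots,t+\ell$ are the same under both strategies. The types are unaffected too. So myopic play earns at least as much in these rounds in expectation. It gains more than $\tau$ in round $t$, and afterwards it loses at most $2\gamma^{\ell+1}/(1-\gamma)\le2He^{-\ell/H}\le\tau$. Hence the choice is not optimal. \qed

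\subsection{Proof of Lemma~\ref{lem:plan}}

(i) Each inequality in \eqref{eq:feas} holds for the true rewards with margin at least $s_\theta(\kappa-2\xi)\ge\rho\kappa/4$. So type $\theta$ prefers an option built on $\mu_\theta$ to one built on another lottery by at least $(1-\eta)\rho\kappa/4-\eta>\tau$. At $x_{\theta,a}$, action $a$ beats the other inducible actions by $\rho\kappa/4>\tau$. It is therefore optimal and beats the remaining actions by $\Delta>\tau$. In (F), the best action wins by $\Delta$. Lemma~\ref{lem:delay} gives the claim.

(ii) We first build a strictly truthful menu. For $\theta\ne\theta'$, take $x_0,x_1,x_2$ from Assumption~\ref{ass}(a). By Cramer's rule there are $c_1,c_2\in[-\frac12,\frac12]$ such that the comparison $z=c_1(x_1,x_0)+c_2(x_2,x_0)$ has $z(\theta)=\Delta/4=-z(\theta')$. Let $\bar\mu_\theta$ draw a uniform pair of types and then use the side of that pair's comparison which $\theta$ prefers. Then
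\[
V_\theta(\bar\mu_\theta)\ge V_\theta(\bar\mu_{\theta'})+\Delta/(4K^2)\qquad(\theta'\ne\theta).
\]
If there is only one type, put $\bar\mu_\theta=x^\circ$.

Let $\upsilon_\theta$ draw a uniform inducible action and output a decision at which it wins by $\Delta$. In (F), put $\upsilon_\theta=x^\circ$. Let $\mu_\theta^*$ be the choice of $\theta$ from a menu of value at least $u_*-1/T$. With $t_0=\Delta^2/(8K^2T)$, define
\[
\mu_\theta'=(1-1/T-t_0)\,\mu^*_\theta+(1/T)\,\bar\mu_\theta^\sharp+t_0\,\upsilon_\theta^\sharp .
\]
Every type prefers its own lottery by at least $2t_0-t_0=t_0\ge2\kappa$. With ties among actions broken for the principal, the value is at least $u_*-5/T$. In (F), take $\mu^\circ=\mu'$.

In the other models, label each decision drawn from $\mu_\theta'$ by the best response just used. Obtain $\mu^\circ_\theta$ by replacing all decisions with label $a$ by their barycenter $x_{\theta,a}$. Label $a$ gives mass at least $t_0\Delta/n$ to a decision where $a$ wins by $\Delta$. So $a$ wins at $x_{\theta,a}$ by at least $t_0\Delta^2/n=2\kappa$. Pooling preserves the mean of the lottery, the reward of type $\theta$ and the principal's reward. By convexity it does not raise the reward of any other type.

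All true margins are thus at least $2\kappa$. Since $s_\theta\le1$, the margins in \eqref{eq:feas} are at least $2\kappa-2\xi\ge\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Each round needs one linear program for the plan and polynomial work for the estimator. For the regret bound we may assume $T\ge Kq$.

\medskip\noindent{\bf Optimism.} Suppose the conclusions of Theorem~\ref{thm:est} hold. By Lemma~\ref{lem:plan}(i), the records made by listed types have the conditional mean of their cell. Apply the Azuma--Hoeffding inequality to each cell and each sample size $N'\le T$. Except with probability $1/T$, the first $N'$ such records deviate in total by at most $\sqrt{N'\log(2KqT^2)}$. There are at most $M$ other records. Hence every index exceeds the true mean by an amount in $[0,\min\{1,2b(N)\}]$, where $b(0)=\infty$.

In (C) we have $w_{\theta,a}(\mathbf 1)-w_{\theta,a}(0)=1/s_\theta\ge1$ and $w_{\theta,a}(r)-w_{\theta,a}(x)=U(\theta,x,a)/s_\theta$. Each estimated ratio is therefore within $4\xi/(1-2\xi)\le8\xi$ of $U$. So $\bar U_t$ exceeds the true value by an amount in $[0,1/T]$.

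Let $\cG$ be the event that Theorem~\ref{thm:est} and these bounds hold and that no component of weight $\eta$ is ever executed. Then $\Pr(\cG^c)=O(1/T)$. Let $\cG_t\supseteq\cG$ be the event that the list is accurate and the optimism bounds hold in round $t$. It is determined by the past.

\medskip\noindent{\bf Decomposition.} On $\cG_t$, let $D_t(\theta)=\bar U_t(\theta,\mu^\circ_\theta)-\bar U_t(\theta,\mu^t_\theta)$ for listed $\theta$, and $D_t(\theta)=0$ otherwise. Then $|D_t|\le4$. Let $X_t=2$ if the arriving type $\theta_t$ is unlisted. Otherwise let $X_t=\min\{1,2b(N)\}$ for the cell visited, or $X_t=0$ if no cell is visited. Off $\cG_t$, set $D_t=X_t=0$. Conditioning on the past and using Lemma~\ref{lem:plan} and optimism gives
\begin{equation}\label{eq:decomp}
\Reg(T)\le O(1)+\E\sum_tD_t(\theta_t)+\E\sum_tX_t .
\end{equation}
All summands are bounded, so $\cG^c$ contributes $O(1)$ to each sum below.

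On $\cG$, the $j$-th visit of a listed type to a cell sees at least $j-\ell-1$ records. Summing over visits and applying Cauchy--Schwarz over the cells yields
\begin{equation}\label{eq:bonus}
\sum_tX_t=O\big(\sqrt{KqT\log T}+Kq(\ell+M\log T)\big).
\end{equation}
In (C) this sum is at most $2M$.

Since $\mu^\circ$ restricted to $S$ is feasible, step 2 gives $\langle\hat f_t,D_t\rangle\le0$. Since $\theta_t$ is independent of the past,
\[
\E D_t(\theta_t)=\E\langle f,D_t\rangle\le4\,\E\big[\mathbf 1_{\cG_t}\|f-\hat f_t\|_1\big].
\]
Let $t'=t-\ell-1\ge1$. On $\cG$, the vector $\hat f_t$ is within $2M/t'$ in $\ell_1$ of the empirical distribution of the first $t'$ types. That distribution has expected distance at most $\sqrt{K/t'}$ from $f$. Hence $\E\sum_tD_t(\theta_t)=O(\sqrt{KT}+M\log T+\ell)$. Substituting this and \eqref{eq:bonus} into \eqref{eq:decomp}, with $q\le nd$, proves the theorem. \qed

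\subsection{Proof of Theorem~\ref{thm:adv}}

The bounds \eqref{eq:decomp} and \eqref{eq:bonus} do not use independence of the types. It remains to bound $\sum_tD_t(\theta_t)$ on $\cG$.

Write a plan as a vector $y$ with one block per type, equal to zero for unlisted types. The block of a listed type is its probability vector in (F), $(\lambda_{\theta,a}x_{\theta,a})_a$ in (S) and (P), and $(\lambda_{\theta,a},\lambda_{\theta,a}x_{\theta,a})_a$ in (C). Let $\nabla_t$ be the coefficient vector of $\bar U_t(\theta,\cdot)$ for the type to which round $t$ is attributed, or zero if there is none. Then $\|y\|_2\le D_0$ and $\|\nabla_t\|_2\le G_0$, where $(D_0^2,G_0^2)=(K(d+1),20n)$ in (C) and $(K,nd)$ otherwise.

Let $y_{t+1}$ be the Euclidean projection of $y_t+\eta'\nabla_{t-\ell}$ onto the feasible set of round $t+1$. Here $y_1=0$, $\nabla_t=0$ for $t\le0$, and $\eta'=D_0/(G_0\sqrt{\ell T})$. Let $y^\circ$ represent $\mu^\circ$. Its restriction to the list is feasible, and the projection changes only listed blocks. So the projection does not increase the distance to $y^\circ$. Telescoping squared distances as in \cite{zinkevich} gives
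\[
\sum_{t\le T-\ell}\langle\nabla_t,y^\circ-y_{t+\ell}\rangle\le\frac{D_0^2}{2\eta'}+\frac{\eta'G_0^2T}2 .
\]
Moreover $\|y_{t+\ell}-y_t\|_2\le\eta'\ell G_0$, except for at most $K\ell$ values of $t$ at which the list changes in between. Finally, $D_t(\theta_t)=\langle\nabla_t,y^\circ-y_t\rangle$ in all but $M$ rounds. Each exceptional round contributes $O(1)$, so
\[
\sum_tD_t(\theta_t)=O\big(\sqrt{Knd\,\ell T}+K\ell+M\big).
\]
Now use $\ell=O(HdL^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:contract}}

Drop the type index and run the estimator with $\Delta=T^{-2}$. Assumption~\ref{ass}(a) holds because $V(\mathbf 1)-V(0)=1$. The proof of Theorem~\ref{thm:est} does not use part (b) before the first interview ends. So with probability $1-O(1/T)$, the interview ends within $M$ rounds, and the maximum $\hat W$ of its outputs satisfies $|V-V(x^\circ)-s\hat W|\le3\eps+\xi\le\Delta$.

For a contract $x$, write $x'=x+(r-x)/T$. Let $\hat x$ maximize $\hat W(x')-\hat W(x)$. This takes one linear program for each piece of $\hat W(x')$. A best response $a$ to any $x$ satisfies $V(x')-V(x)\ge\langle p_a,r-x\rangle/T$. Hence $V(\hat x')-V(\hat x)\ge u_*/T-4\Delta$.

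Post $\hat x'$ in all remaining rounds. Any $\tau$-optimal response $a$ satisfies
\[
\langle p_a,r-\hat x\rangle/T\ge V(\hat x')-\tau-V(\hat x)\ge u_*/T-5\Delta .
\]
The principal earns $(1-1/T)\langle p_a,r-\hat x\rangle\ge u_*-6/T$. \qed

\section{Proofs for reward estimation}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:angle}}

If $P$ is multilinear on $[0,1]^m$ and $b$ is uniform, then
\begin{equation}\label{eq:anti}
\Pr\big(|P(b)|\ge(\delta/2m)^m\max|P|\big)\ge1-\delta .
\end{equation}
Indeed, an affine function $g$ on $[0,1]$ has $|g|<t\max|g|$ on a set of measure at most $2t$. Start at a maximizer of $|P|$ and replace the coordinates by uniform ones, one at a time. Each replacement retains a fraction $\delta/2m$ of $|P|$, except with probability $\delta/m$.

Moving the three decisions of Assumption~\ref{ass}(a) to the net changes the determinant by at most $8\eps=\Delta/2$. The determinant with rows $(1,V_\theta(\pi_{b^j}),V_{\theta'}(\pi_{b^j}))$ is multilinear in $3B$ variables, and its maximum modulus is therefore at least $\Delta/2$. It equals $4m_\theta m_{\theta'}\sin(\alpha_{\theta'}-\alpha_\theta)$. By \eqref{eq:anti}, its modulus is at least $4\rho$ except with probability $\delta$. Since $m_\theta\le1$, the second inequality follows.

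Likewise, $g_1(\theta)$ is multilinear in $2B$ variables, with maximum at least $\Delta/2$. So $2m_\theta\ge|g_1(\theta)|\ge4\rho$ except with probability $\delta$.

Finally, $\alpha_\theta$ is at distance at least $\delta\omega$ from the grid except with probability $2\delta$. The grid is invariant under adding $\pi$, so $|z_\beta(\theta)|\ge\rho\sin(\delta\omega)\ge\sigma$. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:interview}}

Drop the type index and put $R=2/\rho$, so that $1\le1/s\le R$.

\medskip\noindent{\bf Step 1: measuring a comparison.} We estimate $y=z(\theta)/s\in[-R,R]$ for a given $z$. Suppose $y$ is known to lie in $[l,l+w]$. For $|c|\le R$, the comparison $(z-cz^{\rm u})/(2R)$ has value $s(y-c)/(2R)$. Name this comparison for $c=l+w/3$, and its negative for $c=l+2w/3$.

While $w\ge\xi_0/(3R)$ we have $\zeta\le w/(24R^2)$. One of the two values is at least $w/(12R^2)$, so the step is valid. If the answer is the first comparison, then $y>l+w/3-2R^2\zeta\ge l+w/4$. If it is the second, then $y<l+3w/4$. The interval shrinks by a factor $3/4$. Thus $O(dL^2)$ steps give $y$ to within $\xi_0/(3R)$.

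Taking $z=(\mu,x^\circ)$ measures $W(\mu)$ for any lottery $\mu$ that we can sample. In (F), we measure the $d$ decisions and stop.

We can also measure $g(\mu)$ to within $\xi_0$ for any function $|g|\le3R$ that we can evaluate. Draw $x\sim\mu$, and swap the sides of $z^{\rm u}$ with probability $\frac12(1-g(x)/3R)$. The resulting comparison has value $s\,g(\mu)/(3R)$. So the principal never has to compute an integral herself.

\medskip\noindent{\bf Step 2: reading an action near a decision $x$.} Draw $X$ uniformly from $\cX$ and put $\tilde x=(1-h)x+hX$. Let $E=\{e_1,\dots,e_d\}$, together with $0$ in (C). Measure $W$ at $\tilde x$ and at $x_e=(1-h')\tilde x+h'e$ for each $e\in E$.

Let $D$ be a nonconstant difference $w_a-w_b$. The density of $D(X)$ is at most $d/\osc D$, because $\cX$ contains the cones from any level section of $D$ to a maximizer and a minimizer. Therefore
\[
\Pr\big(|D(\tilde x)|\le h'\osc D\big)\le2dh'/h .
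\]
Since $|D(x_e)-D(\tilde x)|\le h'\osc D$, a union bound over pairs shows that, except with probability $\delta/n$, an action $a$ optimal at $\tilde x$ is optimal at every $x_e$. In that case
\[
w_a(e)=\big(W(x_e)-(1-h')W(\tilde x)\big)/h',
\]
which we know to within $2\xi_0/h'$. Every decision is an affine combination of $E$ with coefficients of absolute sum at most $2d$. Interpolation gives $w_a$ to within $4d\xi_0/h'=\xi$ on $\cX$.

\medskip\noindent{\bf Step 3: finding a new action.} Let $A\ne\emptyset$ be the set of actions read so far, and let $\hat W$ be the maximum of their estimates. Then $|\hat W|\le2R+\xi\le3R$. Put
\[
G=W-\max_{a\in A}w_a\ge0 .
\]
By Step 1, two measurements give $W(\mu)-\hat W(\mu)$, and hence $G(\mu)$ to within $2\xi_0+\xi\le2\xi$.

Start with $B$ independent uniform bits $Z$ and fix them one at a time, as in the method of conditional expectations. For each value of the next bit, estimate the conditional mean of $G(\chi(Z))$, and keep the value with the larger estimate. Each choice lowers the conditional mean by at most $4\xi$. Since $G\ge0$, the final decision $x$ satisfies
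\[
G(x)\ge2^{-B}\max_{\rm net}G-4B\xi .
\]
Apply Step 2 at $x$. Suppose $\max_{\rm net}G\ge\eps$. We have $4B\xi\le2^{-B}\eps/2$ and $|G(\tilde x)-G(x)|\le2hR=2^{-B}\eps/4$. Hence $G(\tilde x)>0$, and the action read is not in $A$.

\medskip\noindent{\bf Conclusion.} Apply Step 2 at $x^\circ$, and then Step 3 a further $n-1$ times. This uses $O(nB)$ measurements, or $O(nd^2L^3)$ steps, and it fails with probability at most $\delta$. The function $G$ never increases. Either $\max_{\rm net}G<\eps$ at some stage, or we have read all $n$ actions. Since $s\le1$, the left side of \eqref{eq:cover} is at most $\eps$ on the net. By the Lipschitz property it is at most $3\eps$ everywhere.

Under Assumption~\ref{ass}(b), every action in $A$ is inducible. Since $3\eps<\Delta$, every inducible action is in $A$. Estimates of the same action differ by at most $2\xi$ on $\cX$. Estimates of different inducible actions differ somewhere by at least $\Delta-2\xi>2\xi$. So duplicates can be recognized and removed. \qed

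\subsection{Proof of Theorem~\ref{thm:est}}

Condition on the event of Lemma~\ref{lem:angle}. Call a failed interview or a wrongly declared sign an \emph{error}, and follow the process up to the first error. Until then the list is accurate, and Lemma~\ref{lem:plan} applies. Call a probe \emph{ready} for $\theta$ if both of its comparisons have value at least $\sigma^2/2$ for $\theta$. We show that firings are interpreted correctly and that every pool contains a ready probe for every unlisted type.

\medskip\noindent{\bf Arc probes.} Both comparisons of an arc probe are positive for $\theta$ exactly when $\alpha_\theta$ lies in the arc. Their absolute values are at least $\sigma$. By (R1), only a type inside the arc can fire it, and the probe is ready for each such type. While $|S|\le K-2$, every type whose address is unknown lies in some arc of the pool. At most $K$ arcs of each of the $J$ lengths fire.

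\medskip\noindent{\bf Addressed probes.} Let $\theta$ have address $[\beta,\beta+\omega]$. Then $|z_\beta(\theta)|\le\omega\le\rho\zeta/16$. So both values in \eqref{eq:address} are at least $\sigma$ if $z(\theta)\ge\zeta$, and both are at most $-\sigma$ if $z(\theta)\le-\zeta$. Hence one probe of the current step is ready for $\theta$, and any firing by $\theta$ is a valid answer.

For $\theta'\ne\theta$ we have $|z_\beta(\theta')|\ge\rho-\omega\ge\rho/2$. The comparison in \eqref{eq:address} whose term $\pm\frac12z_\beta$ is negative for $\theta'$ has value at most $-\rho/8$. So $\theta'$ never fires the full probe. When $|S|=K-1$, the same bound shows that the host does not fire the comparison we keep. The other listed types do not fire it, by Lemma~\ref{lem:plan}(i).

\medskip\noindent{\bf Signs for the last type.} If $K=1$, one of $\pm z_\beta$ is ready and the other cannot fire. Let $K\ge2$. All three probes at host $k$ have value at most $-\sigma^2/2$ for $k$, so only $\theta_*$ can fire them. Since $\alpha_{\theta_*}$ lies outside the address of $k$, one presence probe is ready for $\theta_*$. By (R1), a sign declared after a disagreement firing is correct.

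Suppose $z_\beta(\theta_*)$ and $z_\beta(k)$ have opposite signs, and consider a live round in which $\theta_*$ arrives. Presence probes have value at most $\sigma/2$. By \eqref{eq:adv}, one can fire at $k$ only if $\bar\eta\sigma/2-\Gamma_k\ge-\tau$. In that case the trigger of the disagreement probe has advantage at least
\[
\bar\eta\sigma-\Gamma_k\ge\bar\eta\sigma/2-\tau>\tau,
\]
so that probe fires whenever it is drawn. Hence, given the past, a presence firing at $k$ is at most twice as likely as a disagreement firing at $k$.

Consider the process that equals $(3/2)^j$ after $j$ presence firings at $k$ and drops to zero at a disagreement firing at $k$. It is a nonnegative supermartingale. So a wrong sign is declared at $k$ with probability at most $(2/3)^{N_0}\le\delta/(KJ)$. Over all hosts and all $J$ signs, the probability is at most $\delta$.

\medskip\noindent{\bf Counting rounds.} Every pool has at most $P=KJ+2K+3=O(KdL^2)$ probes. The number of live firings is at most
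\[
F=KJ+KJN_0+K\cdot O(nd^2L^3)=O(Knd^2L^3).
\]
There are therefore at most $F\ell$ idle rounds.

In a live round with an unlisted type, some host has $\Gamma_k=0$, and its pool contains a ready probe. By (R2), a firing occurs with conditional probability at least $1/(KP)$. By the Chernoff bound for adapted indicators, $\lceil8KP(F+\log(1/\delta))\rceil$ such rounds would produce more than $F$ firings, except with probability $\delta$. Hence the number of rounds with an unlisted type is at most
\[
F\ell+\lceil8KP(F+\log(1/\delta))\rceil=O(K^3nd^3HL^5).
\]
The total failure probability is at most $(4K^2+K+2)\delta=O(1/T)$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

Throughout this appendix the agent breaks ties by a fixed priority order.

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent{\bf Models (F) and (S).} Let $\theta$ be uniform on $\{1,\dots,K\}$. In (F), the agent has one action, and $V_\theta=(1,\theta/K,0,\dots,0)$. In (S), let
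\[
v_{\theta,a}=(1,\ \theta/K,\ \cos\phi_a,\ \sin\phi_a,\ 0,\dots,0),\qquad\phi_a=\pi a/(2n).
\]
The first, second and last coordinates give determinants of modulus at least $1/K$. In (S), action $a$ wins by at least $(1-\cos\frac\pi{2n})/\sqrt2\ge1/(2n^2)$ at the decision proportional to $\cos\phi_a\,e_3+\sin\phi_a\,e_4$. So Assumption~\ref{ass} holds.

Call the cells with $x\ge3$ in (F), or $i\ge5$ in (S), \emph{arms}. Each type has $q'\ge\max\{2,q/3\}$ arms. Choose one arm per type uniformly and independently, and give it a Bernoulli reward of mean $1/2+\eps_0$. All other cells have Bernoulli rewards of mean $1/2$. The menu of the chosen pure decisions gives zero to every type under every action. Hence $u_*=1/2+\eps_0$.

Reveal $\theta_t$ to the principal and let her choose the cell herself. This only helps her, because she can simulate the agent. She gains nothing from cells that are not arms. She thus faces $K$ independent bandit problems. By the proof of \cite[Theorem A.2]{auer}, for $\eps_0\le1/4$, any strategy that plays such a problem $N$ times has expected regret at least
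\[
\eps_0N\big(1-1/q'-2\eps_0\sqrt{N/q'}\big).
\]
Here $N$ is binomial with mean $T/K\ge1$, so $\E N^{3/2}\le(\E N^2)^{3/4}\le2(T/K)^{3/2}$. With $\eps_0=\frac1{16}\sqrt{Kq'/T}$, the total regret is at least $\eps_0T/4$.

\medskip\noindent{\bf Model (C).} Use outcomes $0,1,\dots,K/2$, with $r_0=0$ and $r_j=1$ otherwise. For each $j\ge1$ there is a low type with cost $1/5$ and a high type with cost $3/5$. Each can work, which produces outcome $j$ at his cost, or shirk, which produces outcome $0$ at no cost. The contracts $0,e_0,e_j$ verify Assumption~\ref{ass} with $\Delta=2/5$. Draw independent uniform signs $b_j$. Give the two types probabilities $f_j^{\rm lo}=(1-b_j\eps_0)/K$ and $f_j^{\rm hi}=(1+b_j\eps_0)/K$, where $\eps_0=\frac14\sqrt{K/T}$.

For a given menu, let $y_j$ be the probability that the high type works. His reward is nonnegative, and the low type can secure at least $\frac25y_j$ by imitating him. Subtracting these rewards from the surplus, the principal earns at most
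\[
\tfrac45f_j^{\rm lo}+\tfrac25y_j(f_j^{\rm hi}-f_j^{\rm lo})
\]
from the pair. Let $y_j^*=\mathbf 1\{b_j=1\}$. The contract with $x_0=0$ and $x_j=\frac15+\frac25y_j^*$ attains the maximum of this bound for all $j$, under favorable tie-breaking. So the regret of a round is at least $\frac{4\eps_0}{5K}\sum_j|y_j-y^*_j|$.

Flipping $b_j$ changes the law of the type sequence by relative entropy at most $6\eps_0^2T/K=3/8$. By Pinsker's inequality, it changes the law of the menu by at most $1/2$ in total variation. Hence $\E|y_j-y_j^*|\ge1/4$, and the regret is at least $\eps_0T/10$. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}}

The \emph{null agent} has $d$ actions, and action $j$ pays him $(1+x_j)/2$. For each set $Q$ of $d/2$ coordinates, agent $Q$ has one more action, which pays him
\[
\frac12+\frac{x(Q)-x(Q^c)}{d-1},\qquad\text{where }x(Q)=\sum_{j\in Q}x_j .
\]
The principal earns $1$ from this action and $0$ from all others. It wins by at least $d^{-2}$ at the uniform distribution on $Q$, so $u_*=1$. Action $j$ wins by at least $1/6$ at $e_j$. Comparing $e_j$ with the uniform distribution on all coordinates gives $\osc V_Q\ge1/4$. So Assumption~\ref{ass} holds.

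The extra action is optimal exactly on
\[
R_Q=\Big\{x:\ x(Q)-x(Q^c)\ge\tfrac{d-1}2\max_jx_j\Big\}.
\]
These $N$ sets are disjoint. Indeed, adding the inequalities for $Q\ne Q'$ would give $(d-1)\max_jx_j\le2x(Q\cap Q')\le(d-2)\max_jx_j$. Also $0\le V_Q-V_{\rm null}\le\mathbf 1_{R_Q}$.

Run the algorithm against the null agent. In case (i), call $Q$ \emph{touched} if some support point of some menu lies in $R_Q$. At most $mT$ sets are touched.

In case (ii), let agent $Q$ copy the null agent's option whenever it is $\tau'$-optimal, and choose a best option otherwise. Call $Q$ touched if some option gives $R_Q$ mass greater than $\tau'$, or if some realized decision lies in $R_Q$. At most $(1+m/\tau')T$ sets are touched.

In both cases, if $Q$ is untouched, the run against agent $Q$ with the same coins coincides with the null run and earns nothing. A uniformly random $Q$ is untouched with probability at least $1/2$. Hence some $Q$ has regret at least $T/2$. \qed

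\end{document}
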